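# PRESCRIBING THE ERROR OF NORMALIZED NON-CONTRASTIVE LEARNING ACROSS OUTPUT DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-contrastive encoders are expected to generalize once their output dimension $d$ is large compared with the number $K$ of latent classes. We show that, when every feature has the same norm, the error of the optimal encoder can depend on $d$ in an essentially arbitrary way. Fix the population Barlow Twins loss with unit off-diagonal weight, or alignment plus a decorrelation penalty. For every $K\ge2$, $\delta\in(0,1/2)$ and sequence $e_8,e_9,\ldots$ in $[\delta,1-1/K]$, we construct one data distribution whose global minimizer in dimension $d$, over all normalized encoders, is unique up to rotation and has error exactly $e_d$. This holds for both the nearest-mean classifier and the best classifier. The correlation matrices of the minimizers do not depend on the sequence. In this construction a view misleads about its class with probability at most $\delta$. When the classes have disjoint views, we prove an all-or-nothing version for large $d$ and classifiers with a small margin.

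## 1 INTRODUCTION

Non-contrastive self-supervised learning pulls together two augmented views of a sample and avoids collapse without negative pairs. Barlow Twins (Zbontar et al., 2021) does so by driving a correlation matrix of the features toward the identity. The size of this matrix, the output dimension, is one of its main design choices.

The paper *Exploring Generalization of Non-Contrastive Self-Supervised Learning* (Anonymous), which we call the source paper, studies this choice for features of fixed norm. It states an error bound governed by

$$\mathcal L_{bound}=\frac{2}{d^2}\|\Lambda-I_d\|^2+\frac{K-d}{d^2},\tag{1}$$

where $\Lambda$ is the second moment matrix of the features. It concludes that dimensions well below $K$ are harmful and that dimensions above $2K$ are largely safe. The bound assumes that the encoder already maps each class to a small set. A natural improvement would remove that assumption and derive a law in $d$ and $K$ for the encoders that minimize the loss. Without normalization such a law is known: optimal features span leading eigenspaces, so a further dimension only adds information.

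In this paper we show that normalization leaves no such law.

- The part of the input kept by the optimal encoder can be prescribed separately in every dimension above a fixed threshold (Theorem 1).
- The error can therefore follow any sequence in $[\delta,1-1/K]$ for all $d\ge8$ at once, while $\mathcal L_{bound}$ stays unchanged (Theorem 2). For example, the optimal encoder can be accurate when $d$ is prime and independent of the label otherwise.
- Theorem 2 lets augmentation occasionally obscure the class. If views of different classes are disjoint, the set of large dimensions that admit classification with a margin is still arbitrary (Theorem 3).

All results concern global minimizers of population losses over all normalized encoders. The distribution may depend on the loss, but not on $d$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the error rate theorems and then gives the construction behind them. Section 5 presents examples. All proofs are in the appendix.

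## 2 RELATED WORKS

### 2.1 Non-Contrastive Self-Supervised Learning

Barlow Twins and VICReg (Bardes et al., 2022) penalize correlations between coordinates, while SimSiam (Chen & He, 2021) uses an asymmetric architecture. HaoChen et al. (2022) study alignment plus a decorrelation penalty, a family that contains the spectral contrastive loss. Garrido et al. (2023) use the spectrum of the features to select models without labels.

### 2.2 Theoretical Analysis of the Output Dimension

Without a norm constraint on individual features, the minimizers of several losses span leading eigenspaces of the augmentation graph (HaoChen et al., 2021; 2022; Balestriero & LeCun, 2022). Luthra et al. (2026) express the recoverability of a task as its overlap with these eigenspaces. Up to ties the spaces are nested, so the best population error cannot increase with $d$. Ziyin et al. (2023) model normalization in linear encoders by a regularization term. Huang et al. (2023) and the source paper constrain every feature, and their guarantees require classes to be concentrated.

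Several negative results are close to ours in spirit. Saunshi et al. (2022) show that some minimizers are useless when augmentations of different samples do not overlap. Xu (2026) gives global counterexamples for Gaussian-regularized objectives. Njaradi et al. (2026) study the best representation size when data are limited. The idea of designing an entire generalization curve is due to Chen et al. (2021), who prescribe the ascents and descents of the risk of finite-sample linear regression. We prescribe exact error values in infinitely many dimensions, and sampling plays no role. We know of no earlier result of this kind for a self-supervised loss.

Two tools in our proofs are classical. Certifying optimality by a diagonal Lagrange multiplier comes from low-rank approximation of correlation matrices (Zhang & Wu, 2003). Our use of a constant sum of squares to identify a space of eigenfunctions is an elementary case of the rigidity studied by do Carmo & Wallach (1971).

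## 3 PROBLEM FORMULATION

A sample $x$ has a label $Y$, uniform on $[K]$. Two views $\hat x_1,\hat x_2$ are drawn independently given $x$. A *data distribution* specifies both the samples and the augmentation. As in the source paper, an encoder is a measurable map $f$ from views to $\mathbb R^d$ with

$$\|f(\hat x)\|^2=d.\tag{2}$$

We identify encoders that agree almost everywhere, and call any orthogonal map of $\mathbb R^d$ a rotation. Let

$$\Lambda=\mathbb E[f(\hat x_1)f(\hat x_1)^T],\qquad C=\mathbb E[f(\hat x_1)f(\hat x_2)^T],\qquad \mathcal L_{cor}=\|\Lambda-I_d\|^2,$$

with the Frobenius norm. Throughout, *the loss* is any one of

$$\mathcal L_{BT}=\|C-I_d\|^2,\qquad \mathcal L_\beta=\mathbb E\|f(\hat x_1)-f(\hat x_2)\|^2+\beta\,\mathcal L_{cor}\quad(\beta>0).\tag{3}$$

The first is the form of Barlow Twins analyzed in the source paper. A *minimizer* is a global minimizer under (2).

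Let $\mu_j=\mathbb E[f(\hat x)\mid Y=j]$. We write $Er(f)$ for the error of the classifier that predicts the nearest $\mu_j$, breaking ties by a fixed rule. We also define

$$Er^*_\gamma(f)=\inf_{G:\mathbb R^d\to[K]}\mathbb P\big[\,G(p)\ne Y\text{ for some }p\text{ with }\|p-f(\hat x)\|\le\gamma\,\big].$$

Thus $Er_0^*$ is the Bayes error of the features, and $Er^*_\gamma$ asks for a margin $\gamma$.

The Laplacian $L$ of the augmentation graph acts on square-integrable functions of a view. It is defined by

$$\langle F,LF\rangle=\tfrac12\mathbb E\big(F(\hat x_1)-F(\hat x_2)\big)^2=\mathbb E\operatorname{Var}(F(\hat x)\mid x).$$

The unnormalized methods of Section 2.2 learn the eigenfunctions of $L$ with the smallest eigenvalues.

The source paper makes two further assumptions that matter here. Its condition (7) says that different classes have disjoint views, which holds in our Theorem 3. Its condition (6) says that the features of each class have diameter below $\varepsilon\sqrt d$. This is an assumption on the learned encoder, and we do not impose it. It gives $\|\mu_j\|^2\ge(1-\varepsilon^2/2)d$, and $\Lambda\succeq\mu_j\mu_j^T/K$. For $\varepsilon<2-\sqrt3$, where the source paper's separation threshold is positive, $\Lambda$ then has an eigenvalue above $0.96\,d/K$. So that condition excludes all encoders with small $\mathcal L_{cor}$ once $d\ge2K$.

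## 4 GENERALIZATION ANALYSIS

### 4.1 Error Rate Theorems

We first show that the optimal encoders of different dimensions need not be related. Think of a random vector $u$ as the content of a sample.

**Theorem 1.** *Fix the loss and $\delta>0$. Let $u\in\mathbb R^N$ have mean zero, covariance $I_N$, norm at most $R$, and a support with nonempty interior. Let $d_0\ge4$ be an integer with $d_0>R^2+1$. For every $d\ge d_0$ choose any subspace $E_d\subseteq\mathbb R^N$, and put $n_d=d-1-\dim E_d$.*

*There is a data distribution whose samples carry $u$ and whose views consist of independent variables $s,\hat u,y_{d_0},y_{d_0+1},\ldots$. Here $s$ is a bit, $\hat u$ has the law of $u$ with $\mathbb P[\hat u\ne u]\le\delta$, and $y_d$ is uniform on the sphere of radius $\sqrt{n_d}$ in $\mathbb R^{n_d}$. For every $d\ge d_0$ the minimizer is unique up to rotation and equals*

$$f_d=\left(\sqrt d\,\phi_s,\ \ \sqrt{\tfrac d{d-1}}\,\psi_s\,v,\ \ \sqrt{\tfrac d{d-1}}\,\psi_s\sqrt{\tfrac{d-1-\|v\|^2}{n_d}}\;y_d\right).\tag{4}$$

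*The vector $v$ is the projection of $\hat u$ onto $E_d$, written in an orthonormal basis. The positive numbers $\phi_0,\phi_1,\psi_0,\psi_1$ depend on $d$.*

So in dimension $d$ the encoder keeps the component of $\hat u$ in $E_d$ and nothing else about $\hat u$. Turning $E_d$ toward or away from the label gives our main result.

**Theorem 2.** *Fix the loss, $K\ge2$ and $\delta\in(0,1/2)$. For every sequence $(e_d)_{d\ge8}$ in $[\delta,1-1/K]$ there is a data distribution with $K$ equally likely classes such that:*

*(a) For every $d\ge8$ the minimizer $f_d$ is unique up to rotation, and*
$$Er(f_d)=Er_0^*(f_d)=e_d.$$

*(b) $\mathcal L_{cor}(f_d)\le\delta$. Up to rotation, the matrices $\Lambda$ and $C$ of $f_d$ do not depend on the chosen sequence.*

*(c) The five smallest eigenvalues of $L$, counted with multiplicity, are separated from the rest of its spectrum. A linear classifier on their eigenfunctions has error at most $\delta$.*

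The range in (a) is the largest possible apart from $\delta$, since the Bayes error never exceeds $1-1/K$. By (b), no function of $d,K,\Lambda,C$ can distinguish success from failure. By (c), the task is easy for unnormalized spectral features in every dimension considered.

In Theorem 2, views of different classes can coincide. The next theorem removes this overlap.

**Theorem 3.** *Fix the loss, $K\ge2$ and $\delta\in(0,1/2)$. Let $d_0=\lceil\max\{2K/\delta,\,K(K+2)\}\rceil$, and let $S$ be any set of integers. There is a data distribution with $K$ equally likely classes whose view sets are disjoint. The kernel of $L$ is spanned by the class indicators, and $0$ is isolated in its spectrum. For every $d\ge d_0$ minimizers exist, and every minimizer $f$ satisfies $\mathcal L_{cor}(f)\le\delta$ and the following.*

*(a) If $d\in S$, features of different classes are at distance at least $\sqrt d$. Hence $Er_\gamma^*(f)=0$ for all $\gamma<\sqrt d/2$.*

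*(b) If $d\notin S$, then $Er_\delta^*(f)\ge(1-\delta)(1-1/K)$.*

The margin in (b) is needed for this construction. The features have length $\sqrt d$, and on most views the class survives in a component of length at most $\delta$.

### 4.2 Loss Analysis

The construction has one auxiliary variable $y_k$ for each dimension $k$, and two types of views. The Lagrange multiplier of constraint (2) weighs the two types differently, in a way that changes with $d$. We tune the augmentation so that $y_k$ is as cheap to encode as $u$ when $d=k$, and strictly more expensive otherwise. Constraint (2) then decides which part of $u$ can accompany $y_d$.

**Latent variables.** Let $\omega=(u,y_{d_0},y_{d_0+1},\ldots)$ have independent components. The vector $u\in\mathbb R^N$, with $N\ge1$, has mean zero, identity covariance and norm at most $R$. Each $y_k$ is uniform on the sphere of radius $\sqrt{n_k}$ in $\mathbb R^{n_k}$, where $n_k\ge1$. Let $h_k(u)$ satisfy $0<h_k\le\bar h$ and $\mathbb Eh_k^2=1$.

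Let $V_*$ be the span of the coordinates of $u$, and $V_k$ the span of the coordinates of $h_k(u)y_k$. All these coordinates are orthonormal and have mean zero. Let $V_{rest}$ be the orthogonal complement of the constants, $V_*$ and all the $V_k$.

**Lemma 1.** *There is $\sigma\in(0,1/2]$, depending only on $R$ and $\bar h$, with the following property. For any numbers $\sigma_k\in[\sigma/2,2\sigma]$, some Markov operator $T$, reversible for the law of $\omega$, equals $\sigma$ on $V_*$, equals $\sigma_k$ on $V_k$, and has norm at most $\sigma/2$ on $V_{rest}$. Under $T$, the new content $u'$ has density $1+\sigma\langle u,u'\rangle$ with respect to the law of $u$.*

**Samples and views.** Fix an integer $m\ge1$, a number $a\in(0,1/2]$ and a small $\eta>0$. Put $w=\eta^2$. A sample consists of three independent parts: a uniform copy index $i\in[m]$, a latent $\omega$, and a kind from Table 1. A view is a triple $(i,s,\hat\omega)$ with the same $i$. Its type $s\in\{0,1\}$ and latent $\hat\omega$ are drawn independently as in the table. For $c=0,1,2$, the operator $T_c$ comes from Lemma 1 with parameters $\sigma_{c,k}$.

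Table 1: The six kinds of samples.

| Probability | Type $s$ | Latent $\hat\omega$ |
|---|---|---|
| $\alpha_0=\eta/(1-\sigma^2)$ | $0$ | one step of $T_0$ from $\omega$ |
| $\alpha_1=w/(8(1-\sigma^2))$ | $1$ | one step of $T_1$ from $\omega$ |
| $\alpha_2=w/(2(1-\sigma^2))$ | fair coin | one step of $T_2$ from $\omega$ |
| $4w-\alpha_2$ | fair coin | $\omega$ |
| $a-\alpha_0-2w$ | $0$ | $\omega$ |
| $1-a-\alpha_1-2w$ | $1$ | $\omega$ |

In a single view, $i$, $s$ and $\hat\omega$ are independent, $\mathbb P[s=0]=a$, and $\hat\omega$ has the law of $\omega$.

Call a map $g(i,\omega)\in\mathbb R^{d-m}$ *admissible* if its coordinates lie in $V_*\oplus V_d$ for each fixed $i$, and

$$\mathbb E[gg^T]=I_{d-m},\qquad \|g\|^2=d-m\ \text{ almost surely}.$$

**Theorem 4.** *Fix the loss, $m$ and $a$, and let $d_0\ge2m/a$. For all sufficiently small $\eta$, the parameters $\sigma_{c,k}$ can be chosen so that (i)–(iii) hold for every $d\ge d_0$ that has an admissible map, and (iv) holds.*

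*(i) The minimizers are exactly the rotations of*
$$f(i,s,\hat\omega)=\left(\sqrt d\,\phi_s\,\mathbf e_i,\ \sqrt{\tfrac d{d-m}}\,\psi_s\,g(i,\hat\omega)\right),\qquad g\text{ admissible}.\tag{5}$$
*Here $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$, and $\phi_s,\psi_s>0$ satisfy $\phi_s^2+\psi_s^2=1$.*

*(ii) The vectors $\phi,\psi$ and the matrices $\Lambda,C$ of (5) depend only on the loss and on $m,a,\eta,d$. Moreover $\mathcal L_{cor}=O(\eta^2)$ and $\sqrt d\,\phi_1=O(\eta)$.*

*(iii) Every sequence of encoders whose loss tends to the minimum has a subsequence converging in $L^2$ to a minimizer.*

*(iv) The spectrum of $L$ begins with two isolated eigenvalues. On each copy, their eigenspaces are the constants and $\chi_sV_*$, for some $\chi_0,\chi_1>0$.*

*The threshold for $\eta$ and the constants in $O(\cdot)$ depend only on the loss, $m$ and $a$.*

Theorems 1–3 follow by choosing $n_k$ and $h_k$ and finding all admissible maps.

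## 5 EXAMPLES

The minimizers are known exactly, so we give examples in place of experiments. Each uses Theorem 2 and covers all $d\ge8$.

**Prime dimensions.** Take $e_d=\delta$ for prime $d$ and $e_d=1-1/K$ otherwise. The optimal encoder has error $\delta$ at $d=127$. At $d=128$ no classifier on its features beats guessing.

**The reverse of the expected trend.** Take $K=100$, with $e_d=0.01$ for $d<100$ and $e_d=0.99$ for $d\ge100$. Eight dimensions then suffice, and every dimension from $K$ onward fails.

**Label-free criteria.** Fix $d$, and compare a sequence with $e_d=\delta$ to one with $e_d=1-1/K$. The two minimizers have the same loss, the same $\mathcal L_{bound}$ and the same feature spectrum. In both cases the label can be read from a raw view with error at most $\delta$. Hence any error bound that depends only on $d,K,\Lambda,C,\delta$, and is valid for all such distributions, must be at least $1-1/K$ at an encoder whose error is $\delta$.

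## 6 CONCLUSION

For normalized features, the error of the optimal non-contrastive encoder can follow any sequence in $[\delta,1-1/K]$ over the dimensions $d\ge8$. With disjoint classes, classification with a margin can succeed on any set of large dimensions and fail on its complement. A guarantee relating $d$ to $K$ therefore needs further assumptions on the data or the encoder.

The examples are engineered, and their augmentations leave most samples unchanged. The exact error values concern exact minimizers. For near-minimizers we prove only closeness in $L^2$, with no uniformity in $d$. We make no claim about restricted architectures, training dynamics or SimSiam.

## REFERENCES

Anonymous. Exploring generalization of non-contrastive self-supervised learning. Manuscript under double-blind review.

R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. arXiv:2205.11508, 2022.

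A. Bardes, J. Ponce, and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.

J. Benedetto and M. Fickus. Finite normalized tight frames. *Advances in Computational Mathematics*, 18, 2003.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

X. Chen and K. He. Exploring simple Siamese representation learning. *CVPR*, 2021.

M. do Carmo and N. Wallach. Minimal immersions of spheres into spheres. *Annals of Mathematics*, 93, 1971.

K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *PNAS*, 35, 1949.

Q. Garrido, R. Balestriero, L. Najman, and Y. LeCun. RankMe: Assessing the downstream performance of pretrained self-supervised representations by their rank. *ICML*, 2023.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156, 2021.

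J. Z. HaoChen, C. Wei, A. Kumar, and T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.

W. Huang, M. Yi, X. Zhao, and Z. Jiang. Towards the generalization of contrastive self-supervised learning. *ICLR*, 2023.

A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, and A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. arXiv:2202.14037, 2022.

A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

J. Zbontar, L. Jing, I. Misra, Y. LeCun, and S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. *ICML*, 2021.

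Z. Zhang and L. Wu. Optimal low-rank approximation to a correlation matrix. *Linear Algebra and its Applications*, 364, 2003.

L. Ziyin, E. S. Lubana, M. Ueda, and H. Tanaka. What shapes the loss landscape of self-supervised learning? *ICLR*, 2023.

## APPENDIX

Appendices A–C use Theorem 4. Its proof, in Appendices D and E, is independent of them.

## A PROOF OF THEOREM 1

Let $\Pi_d$ be the orthogonal projection onto $E_d$. Apply Theorem 4 with $m=1$, $a=1/2$ and

$$h_d(u)^2=\frac{d-1-\|\Pi_du\|^2}{n_d}.$$

Since $\dim E_d\le N=\mathbb E\|u\|^2\le R^2<d-1$, we have $n_d\ge1$ and $h_d>0$. Also $\mathbb Eh_d^2=1$ and $h_d^2\le1+N$. The content of a view differs from that of its sample with probability at most $\alpha_0+\alpha_1+\alpha_2$, which is below $\delta$ for small $\eta$.

The map $(\Pi_du,\,h_d(u)y_d)$, written in an orthonormal basis of $E_d\oplus\mathbb R^{n_d}$, is admissible. We show that it is the only one up to rotation.

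An admissible map has the form $g=W(u,h_d(u)y_d)$, where $W$ has orthonormal rows. So $Q=W^TW$ is an orthogonal projection. In block form the norm condition reads

$$u^TQ_{11}u+2h_d(u)\,u^TQ_{12}y+h_d(u)^2\,y^TQ_{22}y=d-1.$$

By continuity this holds for every $u$ in the support and every $y$ on the sphere. Comparing $y$ with $-y$ gives $Q_{12}=0$. Then $Q_{22}$ is a projection whose quadratic form is constant on the sphere, so it is $0$ or $I$.

If $Q_{22}=0$, then $d-1=u^TQ_{11}u\le R^2$, which is false. Hence $Q_{22}=I$, and

$$u^TQ_{11}u=d-1-n_dh_d(u)^2=u^T\Pi_du$$

on a set with nonempty interior. Thus $Q_{11}=\Pi_d$. This determines $W$ up to rotation, and (5) becomes (4). ∎

## B PROOF OF THEOREM 2

Let $u=(u_1,u_2)$ be uniform in the ball of radius $\sqrt6$ in $\mathbb C^2=\mathbb R^4$. Its covariance is $I_4$, and $d_0=8$ is allowed in Theorem 1. Let $\zeta_1,\dots,\zeta_K$ be the $K$-th roots of unity. For $v\in\mathbb C$, let $\operatorname{sec}(v)$ be the index of the nearest root. Give a sample the label $Y=\operatorname{sec}(u_1)$, which is uniform.

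Use the construction of Appendix A with

$$E_d=\{(\zeta\cos\vartheta,\ \zeta\sin\vartheta):\zeta\in\mathbb C\},$$

where $\vartheta=\vartheta_d\in[0,\pi/2]$ is chosen below. In (4) we then have $v=\hat u_1\cos\vartheta+\hat u_2\sin\vartheta$.

**The posterior.** By symmetry, $\mathbb E[u\,1_{Y=j}]=(\kappa\zeta_j,0)$ for some $\kappa>0$. Let $\pi_s$ be the probability that a view of type $s$ comes from the first three rows of Table 1. Reversibility and Lemma 1 give

$$\mathbb P[Y=j\mid s,\hat\omega]=(1-\pi_s)\,1_{\operatorname{sec}(\hat u_1)=j}+\pi_s\Big(\frac1K+\sigma\kappa\langle\zeta_j,\hat u_1\rangle\Big).\tag{6}$$

The encoder is a function of $(s,v,y_d)$. Given these variables, $\hat u_1$ is uniform on a disc centered at $v\cos\vartheta$, which is a point if $\vartheta=0$.

Suppose $\operatorname{sec}(v)=j$ and $l\ne j$. Reflection in the perpendicular bisector of $\zeta_j$ and $\zeta_l$ maps sector $l$ onto sector $j$. It moves no point of sector $l$ farther from the center of the disc. So the conditional mean of the first term in (6) is largest at $j$. The same is true of the second term, because $\langle\zeta_j,v\rangle\ge\langle\zeta_l,v\rangle$. Therefore no classifier on the features has error below

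$$e(\vartheta)=\mathbb P[\operatorname{sec}(v)\ne Y].$$

**The nearest mean.** The first coordinate of $\mu_j$ does not depend on $j$, since $s$ is independent of $Y$. The last block of $\mu_j$ is zero, since (6) does not involve $y_d$. By (6), the middle block is

$$K\sqrt{\tfrac d{d-1}}\ \mathbb E\big[\psi_s(1-\pi_s+\pi_s\sigma)\big]\ \kappa\cos\vartheta\ \zeta_j.$$

For $\vartheta<\pi/2$ this is a common positive multiple of $\zeta_j$, so the nearest-mean classifier outputs $\operatorname{sec}(v)$. For $\vartheta=\pi/2$ the disc is centered at zero and the posterior given $(s,v,y_d)$ is uniform, so every classifier has error $1-1/K$. In both cases $Er(f_d)=Er_0^*(f_d)=e(\vartheta)$.

**Choice of the angles.** The joint law of $(u,\hat u)$ does not depend on any of the angles. Indeed, we may take $\bar h^2=5$ for all of them, which fixes $\sigma$. So $e$ is a single function, the same for every $d$. It is continuous by dominated convergence, because sector boundaries have probability zero. Also $e(0)\le\mathbb P[\hat u\ne u]\le\delta$ and $e(\pi/2)=1-1/K$. Choosing $\vartheta_d$ with $e(\vartheta_d)=e_d$ proves (a).

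Part (b) is Theorem 4(ii), with $\eta$ chosen in terms of the loss and $\delta$ only. By Theorem 4(iv), the first five eigenfunctions span the constants and the coordinates of $\chi_s\hat u$. The linear rule $\arg\max_j\langle\zeta_j,\chi_s\hat u_1\rangle$ has error $e(0)\le\delta$, which proves (c). ∎

## C PROOF OF THEOREM 3

Apply Theorem 4 with $m=K$ and $a=\delta$, and use the copy index as the label. Let $u$ be a uniform sign, let $h_d=1$, and put

$$n=n_d=\begin{cases}\lfloor d/K\rfloor-1,&d\in S,\\ d-K,&d\notin S.\end{cases}$$

The view sets are disjoint, and the claim about $L$ is Theorem 4(iv). Take $\eta$ so small that Theorem 4(ii) gives $\mathcal L_{cor}\le\delta$ and $\sqrt d\,\phi_1\le\delta$.

Write $g(i,\omega)=A_iy_d+b_iu$. This map is admissible exactly when there are numbers $\tau_i$ with

$$A_i^Tb_i=0,\quad A_i^TA_i=\tau_iI_n,\quad n\tau_i+\|b_i\|^2=d-K,\quad \sum_i(A_iA_i^T+b_ib_i^T)=KI.\tag{7}$$

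The last identity gives $\|b_i\|^2\le K$. Since $d\ge4K$, it follows that $\tau_i>0$.

**Case $d\notin S$.** The choice $A_i=I$, $b_i=0$ solves (7). In any solution $A_i$ is square and invertible, so $b_i=0$ and $A_i$ is orthogonal. Thus $g$ is uniform on the same sphere in every class.

On a view of type 1, setting the first $K$ coordinates of (5) to zero moves the feature by at most $\delta$. The resulting point is independent of the class. Type 1 has probability $1-\delta$, which proves (b).

**Case $d\in S$.** Write $d-K=Kn+\ell$ with $0\le\ell<K$. Equal-norm tight frames exist whenever the number of vectors is at least the dimension (Benedetto & Fickus, 2003). So there are $b_1,\dots,b_K\in\mathbb R^\ell$ with $\|b_i\|^2=\ell$ and $\sum_i b_ib_i^T=KI_\ell$. Let the $A_i/\sqrt K$ be isometries onto mutually orthogonal subspaces of the remaining $\mathbb R^{Kn}$. This solves (7).

Now take any solution, and set $W=K^{-1/2}[A_1\ b_1\ \cdots\ A_K\ b_K]$. Its rows are orthonormal, so $I-W^TW$ is a projection of rank $K-\ell<n$. The diagonal block $(1-\tau_i/K)I_n$ of this projection must therefore vanish. By positive semidefiniteness, the corresponding rows vanish too. Hence $A_i^TA_j=0$ and $A_i^Tb_j=0$ for $j\ne i$.

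For views of different classes $i,j$, formula (5) now gives

$$|\langle f(\hat x),f(\hat x')\rangle|\le\frac d{d-K}|\langle b_i,b_j\rangle|\le2K.$$

Their squared distance is at least $2d-4K\ge d$, which proves (a). ∎

## D PROOF OF LEMMA 1

For $0<\rho<1$, the sphere in $\mathbb R^n$ has a reversible Markov operator that multiplies linear functions by $\rho$, and spherical harmonics of degree $j$ by a number in $[0,\rho^j]$. For $n\ge2$, use the heat semigroup, whose multiplier is $\rho^{j(j+n-2)/(n-1)}$. For $n=1$, keep the sign with probability $(1+\rho)/2$.

Choose $\sigma\in(0,1/2]$ with $\sigma R^2\le1/2$ and $\bar\rho^{\,2}\le\sigma/2$, where $\bar\rho=4\sigma\bar h^2$. Draw $u'$ with density $\tau(u,u')=1+\sigma\langle u,u'\rangle\ge1/2$. Given $(u,u')$, move each $y_k$ independently by the operator above, with parameter

$$\rho_k(u,u')=\frac{\sigma_kh_k(u)h_k(u')}{\tau(u,u')}\le\bar\rho.$$

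Both $\tau$ and $\rho_k$ are symmetric in $(u,u')$, so the resulting operator $T$ is reversible.

Finite products $Z(y)$ of spherical harmonics form an orthogonal basis for the functions of $(y_k)_k$. On functions $F(u)Z(y)$ with $Z$ fixed, $T$ acts on $F$ by an integral kernel. There are three cases.

- If $Z=1$, the kernel is $\tau$. It fixes constants, multiplies $V_*$ by $\sigma$, and annihilates their orthogonal complement.
- If $Z$ is a coordinate of $y_k$, the kernel is $\sigma_kh_k(u)h_k(u')$. It multiplies $h_k$ by $\sigma_k$ and annihilates its orthogonal complement.
- If $Z$ has total degree at least two, the kernel lies between $0$ and $\bar\rho^{\,2}\tau$. Its norm is at most $\bar\rho^{\,2}\le\sigma/2$.

Together these give the stated action on $V_*$, the $V_k$ and $V_{rest}$. ∎

## E PROOF OF THEOREM 4

Put $\iota=0$ for $\mathcal L_\beta$ and $\iota=1$ for $\mathcal L_{BT}$, and let $M=I-\iota L$. Write $f^*Mf$ for the matrix with entries $\langle f_j,Mf_l\rangle$. It equals $\Lambda$ in the first case and $C$ in the second.

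Only the first four rows of Table 1 contribute to $L$. Given any view, they have conditional probability $O(\eta)$. Hence

$$(1-O(\eta))I\preceq M\preceq I.\tag{8}$$

### E.1 Reduction to $2\times2$ matrices

The copies do not interact, so consider one of them. Regard a function as a pair $F=(F_0,F_1)$ of functions of $\omega$. Let $p_0=(1,0)^T$, $p_1=(0,1)^T$ and $p_2=(\frac12,\frac12)^T$. Summing conditional variances over Table 1 gives

$$\langle F,LF\rangle=w\|F_0-F_1\|^2+\sum_{c=0}^2\alpha_c\big\langle p_c^TF,\,(I-T_c^2)\,p_c^TF\big\rangle.$$

So $L$ splits over the constants, $V_*$, the $V_k$ and $V_{rest}$. On each part the squared norm has matrix $D=\operatorname{diag}(a,1-a)$ in the type variable. On the constants and on $V_*$, the form of $L$ has matrices

$$B_\circ=w\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad B_*=\begin{pmatrix}\eta+\frac98w&-\frac78w\\-\frac78w&\frac54w\end{pmatrix}.$$

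On $V_k$ it has matrix

$$B_k=B_*+\sum_c\alpha_c(\sigma^2-\sigma_{c,k}^2)\,p_cp_c^T.\tag{9}$$

On $V_{rest}$ it is bounded below by the form with matrix $B_*+\frac34\sigma^2\sum_c\alpha_cp_cp_c^T$. The added matrix is positive definite.

Write $M_\circ=D-\iota B_\circ$ and $M_*=D-\iota B_*$.

### E.2 A family of multipliers

For $r\in[1/2,1]$ let $\xi(r)=(1,-r)^T$, and define

$$U(r)=B_*-\frac{7w}{8r}\,\xi(r)\xi(r)^T.\tag{10}$$

This matrix is diagonal. Direct substitution gives

$$B_\circ-U(r)=\begin{pmatrix}-\eta+O(w)&-w\\-w&\frac{7r-2}{8}w\end{pmatrix},$$

which has negative determinant. Relative to $M_\circ$ it therefore has one positive eigenvalue and one negative eigenvalue $-\nu$, with $\nu=\eta/a+O(\eta^2)$. By the second row of the eigenvalue equation, the eigenvector for $-\nu$ is proportional to $(1,q)$, where

$$q=\frac{w(1-\iota\nu)}{\frac{7r-2}8w+\nu(1-a-\iota w)}.$$

Thus $0<q=O(\eta)$. Both $\nu$ and $q$ are continuous in $r$. Set

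$$\phi_0=\sqrt{\frac{1-r^2}{1-q^2r^2}},\qquad\phi_1=q\phi_0,\qquad\psi_1=\sqrt{1-\phi_1^2},\qquad\psi_0=r\psi_1.$$

Then $\phi_s^2+\psi_s^2=1$ for both types, and $\xi(r)^T\psi=0$.

### E.3 One multiplier for each dimension

For real $z\ge2/a$, define

$$t=\frac z{z-1}\,\psi^TM_*\psi,\qquad b=\begin{cases}1/\beta,&\iota=0,\\1-t,&\iota=1,\end{cases}\qquad\Phi(r,z)=z\,\phi^TM_\circ\phi-t-b\nu.$$

For fixed $r$, the number $t$ is positive and strictly decreasing in $z$. Since $0<\nu<1$, the sum $t+b\nu$ is positive and strictly increasing in $t$. Hence $\Phi$ is strictly increasing in $z$.

At $r=1$ we have $\phi=0$, so $\Phi<0$. At $r=1/2$ we have $z\,\phi^TD\phi\ge\frac34za\ge\frac32$. As $\phi^TD\phi+\psi^TD\psi=1$, this gives $t\le(z-\frac32)/(z-1)<1$. By (8), $\Phi\ge\frac12-O(\eta)>0$.

For every $d\ge d_0$, let $r_d\in(1/2,1)$ be the smallest solution of

$$\Phi(r_d,\,d/m)=0.\tag{11}$$

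**The numbers $r_d$ are pairwise distinct**, because $\Phi$ is strictly increasing in $z$.

Equation (11) can be rewritten as

$$zt+b\nu=z(\phi^TM_\circ\phi+\psi^TM_*\psi),\qquad z=d/m.$$

If $\iota=1$, the right side is less than $z$, since $B_*$ is positive definite. This says $(1-t)(z-\nu)>0$. So $b>0$ for both losses. By (8), the same equation gives $t=1-O(\eta)$. Then (11) yields

$$z\,\phi^TD\phi=1+O(\eta).\tag{12}$$

Since $a(1-r_d^2)\le\phi^TD\phi$, we also see that $r_d\to1$.

So far nothing has depended on the parameters $\sigma_{c,k}$, and we now choose them. The three matrices $p_cp_c^T$ form a basis of the symmetric $2\times2$ matrices, and the vectors $\xi(r_k)$ are bounded. By (9), for one sufficiently small $\epsilon>0$ there are $\sigma_{c,k}\in[\sigma/2,2\sigma]$ with

$$B_k=B_*+\epsilon\,\xi(r_k)\xi(r_k)^T\qquad\text{for all }k\ge d_0.\tag{13}$$

This completes the definition of the data distribution.

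### E.4 Proof of (i)

Fix $d$, and evaluate all quantities at $r=r_d$ and $z=d/m$. Let $H$ be $L$ minus the operator of multiplication by $U_{ss}/D_{ss}$. Its matrices are those of E.1 minus $U$. By (10) and (13), its matrix on $V_k$ is

$$\frac{7w}{8r_d}\,\xi(r_d)\xi(r_d)^T+\epsilon\,\xi(r_k)\xi(r_k)^T.\tag{14}$$

This is positive definite for $k\ne d$. For $k=d$ it is positive semidefinite, with kernel spanned by $\psi$. The same holds on $V_*$, where only the first term is present. On $V_{rest}$ the form of $H$ is positive definite.

Relative to $M$, the operator $H$ therefore has the eigenvalue $-\nu$ with multiplicity $m$, and the rest of its spectrum is nonnegative. Its kernel is $\psi_s(V_*\oplus V_d)$ on each copy.

For any square-integrable $f$ with values in $\mathbb R^d$, define

$$J(f)=\|f^*Mf-tI\|^2+2b\operatorname{tr}(f^*Hf).$$

Under (2), the multiplier term in $H$ contributes a constant, $\operatorname{tr}\Lambda=d$, and $\operatorname{tr}C=d-\operatorname{tr}(f^*Lf)$. Expanding the square shows that, on encoders satisfying (2), $J$ differs by a constant from $\mathcal L_\beta/\beta$ or $\mathcal L_{BT}$ respectively.

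We minimize $J$ without the constraint. Put $\tilde f=M^{1/2}f$ and $A=tI-bM^{-1/2}HM^{-1/2}$. Then

$$J=\|\tilde f^*\tilde f\|^2-2\operatorname{tr}(\tilde f^*A\tilde f)+dt^2.$$

An admissible map exists, so $\dim\ker H\ge d-m$. The spectrum of $A$ thus begins, from the top, with the eigenvalues $\theta_1=\dots=\theta_m=t+b\nu$ and $\theta_{m+1}=\dots=\theta_d=t$.

Rotate so that $\tilde f_j=\sqrt{c_j}\,F_j$, with the $F_j$ orthonormal and $c_1\ge\dots\ge c_d\ge0$. Ky Fan's inequality (Fan, 1949) states that $\sum_{j\le l}\langle F_j,AF_j\rangle\le\sum_{j\le l}\theta_j$ for every $l\le d$. Summation by parts gives

$$J\ge\sum_j(c_j-\theta_j)^2-\sum_j\theta_j^2+dt^2.$$

The value $dt^2-\sum_j\theta_j^2$ is attained when $c_j=\theta_j$ and $AF_j=\theta_jF_j$. Conversely, a minimizer of $J$ must have $c_j=\theta_j$. Its stationarity equation $A\tilde f=\tilde f(\tilde f^*\tilde f)$ then gives $AF_j=\theta_jF_j$.

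By (11), the function $\sqrt d\,\phi_s$ on a single copy has squared $M$-norm $t+b\nu$. So after a further rotation, the first $m$ coordinates of a minimizer of $J$ are those of (5). The other coordinates lie in $\ker H$, and can be written as $\sqrt{d/(d-m)}\,\psi_sg$. Since $B_d\psi=B_*\psi$, their $M$-Gram matrix is $t\,\mathbb E[gg^T]$. The condition on them is therefore $\mathbb E[gg^T]=I$.

Such a minimizer of $J$ satisfies (2) exactly when $\|g\|^2=d-m$, that is, when $g$ is admissible. By assumption at least one does. Hence these are precisely the constrained minimizers.

### E.5 Proof of (ii)–(iv)

**(ii)** The construction of $r_d$, $\phi$ and $\psi$ used only the loss and $m,a,\eta,d$. For (5), the matrix $\Lambda$ is diagonal. It has $m$ entries $z\,\phi^TD\phi$ and $d-m$ entries $\frac z{z-1}\psi^TD\psi$. The matrix $C$ has the same form, with $D-B_\circ$ and $D-B_*$ in place of $D$. By (12),

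$$\mathcal L_{cor}=\frac{mz}{z-1}\,(z\,\phi^TD\phi-1)^2=O(\eta^2).$$

Equation (12) also gives $d\phi_0^2\le2m/a$. Hence $\sqrt d\,\phi_1=q\sqrt d\,\phi_0=O(\eta)$.

**(iii)** The $r_k$ are distinct and tend to $1>r_d$. So the matrices (14) are uniformly positive definite over $k\ne d$. Let $\Pi$ be the projection onto the part belonging to $V_{rest}$ and the $V_k$ with $k\ne d$. On its range, $H\succeq c$ for some $c>0$.

Replacing $H$ by $H-c\Pi$ leaves $\theta_1,\dots,\theta_d$ unchanged, and so leaves the minimum of $J$ unchanged. Therefore

$$J(f)-\min J\ge2bc\,\|\Pi f\|^2.$$

A minimizing sequence is bounded by (2) and approaches the finite-dimensional space $\ker\Pi$. It has a convergent subsequence, whose limit satisfies (2) and minimizes the loss.

**(iv)** Eigenvalues of $L$ are those of its matrices relative to $D$. For $B_\circ$ they are $0$ and $w/(a(1-a))$. The matrix $B_*$ is positive definite with a negative off-diagonal entry. Its smallest eigenvalue $\lambda_*$ is therefore positive and simple, with a positive eigenvector $\chi$. Testing with $(0,1)^T$ gives

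$$\lambda_*\le\frac{5w}{4(1-a)}<\frac w{a(1-a)}.$$

If $\xi(r)^T\chi=0$ for some $r\in[1/2,1]$, then (10) gives $U(r)\chi=\lambda_*D\chi$, so $U(r)=\lambda_*D$. This is impossible, since $U_{00}=\eta+O(w)$ and $\lambda_*=O(w)$. By compactness in $r$, the smallest eigenvalues of the matrices (13) exceed $\lambda_*$ by a uniform amount. The same holds on $V_{rest}$ by E.1. So $0$ and $\lambda_*$ are the two lowest points of the spectrum, both are isolated, and their eigenspaces are as stated. ∎
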